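\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\inc}[1]{\langle #1\rangle}
\renewcommand{\vec}[1]{\underline{#1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{defn}{Definition}

\begin{document}
\title{Fast Fourier transforms on spectral supports beyond prime power lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reddy, Prabhu Tej, Siripuram and Osgood computed the DFT of a signal of length $N=2^n$ with spectral support of size $k$ in $O(k\log k)$ operations, using one particular unitary submatrix of the DFT matrix. They left open the case of other unitary submatrices. Using the recent proof of Fuglede's conjecture in $\Z_{p^aq^b}$, we show that when $N$ has at most two distinct prime factors, every $k\times k$ unitary submatrix has a Cooley--Tukey factorization of cost $O(k\log k)$. Such factorizations need not exist with three primes. By a different method we obtain an exact $O(k\log k)$ algorithm with $k$ samples for arbitrary $N$, provided the support satisfies the Coven--Meyerowitz conditions and $\gcd(k,N/k)$ has at most three distinct prime factors. Both bounds have absolute constants.
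\end{abstract}

\section{Introduction}\label{sec:intro}
Put $\omega_N=e^{-2\pi i/N}$, and let $\F_N=(\omega_N^{jt})_{j,t\in\Z_N}$ be the matrix of the Discrete Fourier Transform (DFT). The classical fast algorithms evaluate $\F_N\vec{x}$ in $O(N\log N)$ operations, however $N$ factors \cite{CT,Blu}. If most entries of $\F_N\vec{x}$ are known to vanish, one hopes for a cost governed by the number of remaining entries.

\begin{problem}\label{prob}
Fix $\JJ\subseteq\Z_N$ of size $k\ge2$. We may read entries of a signal $\vec{x}$ whose DFT vanishes outside $\JJ$. How many complex additions and multiplications are needed to find $\F_N\vec{x}$ on $\JJ$ exactly?
\end{problem}

Sample locations, wiring and constants do not depend on the signal, and the work of preparing them is not counted. We write $\F_N(\JJ,\II)$ for the submatrix with rows $\JJ$ and columns $\II$.

\begin{defn}
Two $k$-element sets $\JJ,\II\subseteq\Z_N$ form a \emph{spectral pair} if $k^{-1/2}\F_N(\JJ,\II)$ is unitary. We then call $\JJ$ \emph{spectral}, and $\F_N(\JJ,\II)$ a \emph{unitary submatrix}.
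\end{defn}

The main theorem of Reddy et al.\ \cite{RTSO} says that if $N$ is a power of $2$ and $\JJ$ is spectral, then $\F_N(\JJ,\II)$ has a radix-2 factorization for one specially constructed $\II$. This solves Problem \ref{prob} for such $\JJ$ in $O(k\log k)$ operations. They remark that the method extends to prime powers, and they leave open whether arbitrary unitary submatrices behave in the same way.

We strengthen their theorem in two ways.
\begin{enumerate}
\item For $N=p^aq^b$, with $p,q$ prime, \emph{every} unitary submatrix factors recursively into DFTs of sizes $p$ and $q$, at cost $O(k\log k)$ (Theorem \ref{thm:two}). This settles the question of \cite{RTSO} for these $N$, which include the powers of $2$.
\item For arbitrary $N$, a support satisfying the Coven--Meyerowitz conditions has an $O(k\log k)$ algorithm whenever $\gcd(k,N/k)$ has at most three distinct prime factors (Theorem \ref{thm:three}). With more primes we prove a weaker explicit bound.
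\end{enumerate}
Both algorithms read exactly $k$ samples. Apart from one overall scale factor, each of their steps is unitary.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:prelim} introduces the factorizations that we use. The theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}.

\section{Motivations and connections to earlier work}\label{sec:related}
The closest work is the sequel \cite{PSO} to \cite{RTSO}. It obtains $O(k\log k)$ for approximations, restricted unions and random subsets of spectral sets, always with prime power $N$ and a designed sample set. Random supports are studied further in \cite{PSO2}. For a general support, one can read $k$ consecutive samples and solve a Vandermonde system at the price of $O(\log k)$ convolutions of length $k$ \cite{KL}. This exceeds $O(k\log k)$ with every known convolution algorithm, and the system may be badly conditioned. Sparse FFTs such as \cite{HIKP} do not need to know the support, but they use approximate filters.

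The full DFT is now known to have circuits of size $O(N\sqrt{\log N})$ with unrestricted coefficients. This is due to Alman, following work of OpenAI; see \cite[Sec.~14.3]{Ye}. Those results concern full character tables and Kronecker products, whereas our submatrices can have about $k$ freely chosen twiddle factors. We enlarge the class of matrices with cost $O(k\log k)$, and do not lower that order.

The structure of spectral sets is tied to tiling. We say that $\JJ$ \emph{tiles} $\Z_N$ if some of its translates partition $\Z_N$. Put $\JJ(X)=\sum_{j\in\JJ}X^j$. Let $S$ be the set of prime powers $s\mid N$ for which the cyclotomic polynomial $\Phi_s$ divides $\JJ(X)$. The Coven--Meyerowitz conditions are:
\begin{itemize}
\item (T1) $|\JJ|=\prod_{s\in S}\Phi_s(1)$.
\item (T2) If $s_1,\dots,s_m\in S$ are powers of distinct primes, then $\Phi_{s_1\cdots s_m}$ divides $\JJ(X)$.
\end{itemize}
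We use two results from this literature.
\begin{itemize}
\item (A) A tile of $\Z_N$ whose size has at most two distinct prime factors satisfies (T1) and (T2) \cite[Lemma 2.1, Theorems B1 and B2]{CM}.
\item (B) Every spectral subset of $\Z_{p^aq^b}$ tiles. For $a,b\ge1$ this is Theorem 1 of the preprint of Song and Wang \cite{SW}. For prime powers it follows from \cite{Laba,CM}.
\end{itemize}
Proofs that every tile satisfies (T2) have been announced; see the introduction of \cite{SW}. We do not rely on them.

Several of our ingredients are borrowed. Digit tables and pivots come from \cite{RTSO}, and the sample set \eqref{eq:samples} is the spectrum of \L aba \cite{Laba}. Lemma \ref{lem:conform} is a form of Sands' divisor criterion \cite{Sands}. The boxes of Section \ref{sec:proofs} adapt a standard encoding of cube tilings \cite{KP}. The rule of choosing a move with probability inversely proportional to its cost comes from online algorithms \cite{RS}.

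\section{Preliminary observations}\label{sec:prelim}
If $\F_N\vec{x}$ vanishes outside $\JJ$, then $\vec{x}_\II=N^{-1}\F_N(\JJ,\II)^*(\F_N\vec{x})_\JJ$. For a spectral pair this gives
\begin{equation}\label{eq:recover}
(\F_N\vec{x})_\JJ=(N/k)\,\F_N(\JJ,\II)\,\vec{x}_\II .
\end{equation}
It therefore suffices to multiply quickly by $\F_N(\JJ,\II)$.

For a prime $p$, a \emph{$p$-point butterfly} applies $p^{-1/2}\F_p$ to $p$ coordinates and fixes the others. Its \emph{weight} is $p\log p$, with logarithms to base 2. A \emph{network} is a product of butterflies, permutations and unitary diagonal matrices. Its weight is the sum of the weights of its butterflies. The inverse of a network is a network of the same weight.

A butterfly costs $O(p\log p)$ operations, uniformly in $p$ \cite{Blu}, and consecutive scalings of a coordinate can be combined. Hence a network of weight $W$ on $k$ coordinates costs $O(W+k)$ operations.

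A network for $k^{-1/2}\F_N(\JJ,\II)$ has weight at least $k\log k$, by Ailon's entropy argument \cite{Ailon}. Indeed, $-\sum_{j,t}|U_{jt}|^2\log|U_{jt}|^2$ is $0$ for the identity and $k\log k$ for our matrix. A butterfly preserves the squared norm $s_t$ of its $p$ entries in column $t$, so it changes this sum by at most $\sum_ts_t\log p=p\log p$.

The next lemma is the Cooley--Tukey step for submatrices. It has the form of Di\c{t}\u{a}'s construction of Hadamard matrices; compare \cite{MRS}. We say that a divisor $M$ of $N$ \emph{splits} the pair $(\JJ,\II)$ if
\[
|\JJ\bmod M|\cdot|\II\bmod (N/M)|\le k .
\]

\begin{lemma}\label{lem:split}
Suppose that $M$ splits a spectral pair, and call the two factors above $k_1$ and $k_2$. Then $k_1k_2=k$, and after reordering rows and columns,
\[
\F_N(\JJ,\II)=\Big(\bigoplus_{c=1}^{k_1}V_c\Big)\,D\,\Big(\bigoplus_{e=1}^{k_2}U_e\Big).
\]
Here each $U_e$ is a unitary submatrix of $\F_M$ of size $k_1$, each $V_c$ is a unitary submatrix of $\F_{N/M}$ of size $k_2$, and $D$ is a permutation times a unitary diagonal matrix.
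\end{lemma}
\begin{IEEEproof}
Write $j=c+Mj'$ and $t=e+(N/M)t'$, with $0\le c<M$ and $0\le e<N/M$. Then
\[
\omega_N^{jt}=\omega_{N/M}^{j'e}\;\omega_N^{ce}\;\omega_M^{ct'} .
\]
This factors the submatrix as stated, through the $k_1k_2\le k$ pairs $(c,e)$, with blocks that might be rectangular. The product has rank $k$. So $k_1k_2=k$, both block diagonal factors are invertible, and all blocks are square. In particular, each occurring $e$ belongs to exactly $k_1$ elements of $\II$. The inner product of two rows of $V_c$ is thus $1/k_1$ times that of the corresponding rows of $\F_N(\JJ,\II)$. The same argument applies to the columns of $U_e$.
\end{IEEEproof}

For example, the pair $\JJ=\{1,292,641,932\}$, $\II=\{316,384,828,896\}$ in $\Z_{1024}$, considered in \cite{RTSO}, is split by $M=2$. The divisors $1$ and $N$ split every pair, so the question is whether another divisor does.

\section{Main results}\label{sec:main}
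\begin{theorem}\label{thm:two}
Let $N=p^aq^b$, where $p\ne q$ are primes and $a,b\ge0$. Let $(\JJ,\II)$ be any spectral pair of size $k$ in $\Z_N$.
\begin{enumerate}
\item If $a+b\ge2$, the pair is split by a divisor $M$ with $1<M<N$.
\item The matrix $k^{-1/2}\F_N(\JJ,\II)$ has a network of weight exactly $k\log k$, the least possible.
\end{enumerate}
\end{theorem}

To state the second theorem we extend digit tables to composite $N=\prod_pp^{n_p}$. For each prime $p\mid N$, write $j\bmod p^{n_p}$ in base $p$. Number the digit positions $1,\dots,n_p$, starting with the least significant. The \emph{level} $\lambda_p(j)$ is the first position with a nonzero digit, or $\infty$ if there is none.

\begin{defn}
Let $P=(P_p)_{p\mid N}$, where $P_p\subseteq\{1,\dots,n_p\}$. A set $\JJ\subseteq\Z_N$ is \emph{conforming with pivots $P$} if $|\JJ|=\prod_pp^{|P_p|}$ and any two distinct $j,j'\in\JJ$ are \emph{separated} by some prime $p$, meaning that $\lambda_p(j-j')\in P_p$.
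\end{defn}

Separated elements have different strings of pivot digits. So $\prod_pp^{|P_p|}$ is the largest size that separation allows, and a conforming set contains each such string exactly once. Fig.~\ref{fig:table} gives an example. We sample the signal on
\begin{equation}\label{eq:samples}
\II_P=\Big\{\sum_p\sum_{\alpha\in P_p}e_{p,\alpha}\frac{N}{p^\alpha}\ :\ 0\le e_{p,\alpha}<p\Big\}.
\end{equation}
Call a prime $p$ \emph{plain} if $P_p=\{1,\dots,r\}$ for some $r\ge0$.

\begin{figure}[t]
\centering
\begin{tabular}{r|cc|cc}
 & $2^0$ & $\mathbf{2^1}$ & $3^0$ & $\mathbf{3^1}$\\ \hline
0 & 0 & \textbf{0} & 0 & \textbf{0}\\
12 & 0 & \textbf{0} & 0 & \textbf{1}\\
24 & 0 & \textbf{0} & 0 & \textbf{2}\\
10 & 0 & \textbf{1} & 1 & \textbf{0}\\
22 & 0 & \textbf{1} & 1 & \textbf{1}\\
34 & 0 & \textbf{1} & 1 & \textbf{2}
\end{tabular}
\caption{A conforming set in $\Z_{36}$ with $P_2=P_3=\{2\}$. Pivot digits are in bold. Here $\II_P=\{0,4,8,9,13,17\}$.}
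\label{fig:table}
\end{figure}

\begin{theorem}\label{thm:three}
Let $N$ be arbitrary, and let $\JJ\subseteq\Z_N$ be conforming with pivots $P$ and size $k$. Let $R$ be a set of prime divisors of $N$ that contains all but at most three of the primes that are not plain. Then $k^{-1/2}\F_N(\JJ,\II_P)$ has a network of weight at most
\[
3k\log k\,\prod_{p\in R}(2|P_p|+1).
\]
In particular, if $\gcd(k,N/k)$ has at most three distinct prime factors, there is a network of weight at most $3k\log k$.
\end{theorem}

For the last sentence, a prime not dividing $\gcd(k,N/k)$ has either no pivots or all positions as pivots. It is then plain, so $R$ can be empty. By \eqref{eq:recover}, Problem \ref{prob} is solved in this case with $k$ samples and $O(k\log k)$ operations. The next lemma supplies the supports.

\begin{lemma}\label{lem:conform}
A subset of $\Z_N$ satisfying (T1) and (T2) is conforming.
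\end{lemma}

By (A), this covers every tile of every $\Z_N$ whose size has at most two distinct prime factors. By (A) and (B), it covers every spectral subset of $\Z_{p^aq^b}$. This is our only use of (B).

Part 1 of Theorem \ref{thm:two} fails for three primes. The example is a tile of Szab\'o's type \cite{Szabo}. The same pattern appears in \cite{MRS} and in the product bases of \cite{Ben}. Let $N=900$ and $P_2=P_3=P_5=\{2\}$. For each triple $(b_2,b_3,b_5)$ with $0\le b_p<p$, take the element $j\equiv u_p+pb_p\pmod{p^2}$, where
\begin{align*}
u_2&=1\ \text{ if }(b_3,b_5)=(0,1),\\
u_3&=1\ \text{ if }(b_5,b_2)=(0,1),\\
u_5&=1\ \text{ if }(b_2,b_3)=(0,1),
\end{align*}
and $u_p=0$ otherwise. The three conditions describe disjoint lines of triples. Two elements on the line $u_p=1$ are separated by $p$, and elements on the lines of two different primes are separated by the third. An element on no line differs from any other element in some $b_p$ for which both have $u_p=0$. So these $30$ elements form a conforming set $\JJ$.

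Suppose that $M>1$ splits $(\JJ,\II_P)$. We have $|\II_P\bmod(N/M)|=\prod_{p^2\nmid M}p$. Hence $j\bmod M$ must be determined by the digits $b_p$ with $p^2\mid M$. But each $u_p$ depends on both of the other digits. So if one prime divides $M$, the squares of the other two do, and it follows that $M=N$. The algorithm behind Theorem \ref{thm:three} gets around this by applying some butterflies provisionally and undoing them later.

We do not know whether the product over $R$ can be removed, or whether $O(k\log k)$ holds for all spectral sets when $N$ has three or more prime factors.

\section{Proofs}\label{sec:proofs}
Both theorems use the following picture of conforming sets. Fix $P$ and a prime $p$ with pivots $\alpha_1<\dots<\alpha_r$, and put $\alpha_0=0$.

A \emph{$p$-node} of depth $s$ is a residue modulo $p^{\alpha_s}$. A \emph{$p$-variable} is a triple $x=(p,\alpha_s,u)$ with $s\ge1$ and $0\le u<p^{\alpha_s-1}$. It \emph{hangs from} the node $u\bmod p^{\alpha_{s-1}}$ of depth $s-1$. It takes values $c\in\{0,\dots,p-1\}$, and the value $c$ leads to the node $u+cp^{\alpha_s-1}$ of depth $s$. Nodes and variables thus alternate along a rooted tree, one tree for each prime. Distinct variables hanging from the same node are \emph{rivals}. A node \emph{fixes} the variables on its path from the root, to the values taken along that path.

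Let $\Omega$ be the set of assignments of values to all variables, with the uniform probability measure. A \emph{box} $B$ consists of one node for each prime. We identify it with the set of assignments that agree with these nodes, and write $|B|$ for its measure. A variable hangs from $B$, or lies below $B$, if it does so for a node of $B$. Two boxes are disjoint exactly when they fix some variable to different values. Two $p$-nodes that agree with a common assignment are either nested, or their paths pass through a pair of rivals. A \emph{partition} always means a partition into boxes.

Each $j\in\Z_N$ gives a box $[j]$, formed by its residues at the greatest depths. Its measure is $\prod_pp^{-|P_p|}$. The boxes $[j]$ and $[j']$ fix a $p$-variable differently exactly when $p$ separates $j$ and $j'$. Therefore $\JJ$ is conforming exactly when the boxes $[j]$, $j\in\JJ$, partition $\Omega$.

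\subsection{Proof of Lemma \ref{lem:conform}}
Put $P_p=\{\alpha:p^\alpha\in S\}$. By (T1), $k=\prod_pp^{|P_p|}$. Suppose that distinct $j,j'\in\JJ$ are not separated, and let $d=j-j'$.

For each $p$ and each position $\alpha\notin P_p$, choose $d_{p,\alpha}$ of level $\alpha$ in the subgroup of order $p^{n_p}$. When $\alpha=\lambda_p(d)$, choose the component of $d$ in that subgroup. Let $C$ be the multiset of sums $\sum c_{p,\alpha}d_{p,\alpha}$ with $0\le c_{p,\alpha}<p$. It has $N/k$ elements and contains $0$ and $d$.

Let $\chi$ be a nontrivial character of $\Z_N$. If its order is exactly divisible by some $p^\alpha$ with $\alpha\ge1$ and $\alpha\notin P_p$, then $\chi(d_{p,\alpha})$ has order $p$, so $\chi$ sums to zero over $C$. Otherwise $\chi$ sums to zero over $\JJ$, by (T2). Hence the convolution of $\JJ$ and $C$ is constant, and its value is $1$. This contradicts $j+0=j'+d$.\hfill$\blacksquare$

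\subsection{Proof of Theorem \ref{thm:two}}
Throughout this subsection $N=p^aq^b$, and $\JJ$ is conforming with pivots $P_p,P_q$. This holds for a spectral $\JJ$ by (A), (B) and Lemma \ref{lem:conform}. The numbers $0$ and $\infty$ are never pivots.

\begin{lemma}\label{lem:first}
If $N>1$, there is a prime $\ell\mid N$ such that $1\in P_\ell$ or $\JJ$ is constant modulo $\ell$.
\end{lemma}
\begin{IEEEproof}
Suppose that $1$ is not a pivot of either prime. If $N$ is a prime power, separation makes $\JJ$ constant modulo that prime. Otherwise any two elements agree modulo $p$ or modulo $q$. The image of $\JJ$ in $\Z_p\times\Z_q$ then lies in one row or one column.
\end{IEEEproof}

\begin{lemma}\label{lem:zeros}
Let $\zeta$ be a root of unity of order $p^\alpha q^\beta\mid N$. If $\alpha\notin P_p$ and $\beta\notin P_q$, then $\JJ(\zeta)\ne0$.
\end{lemma}
\begin{IEEEproof}
We induct on $a+b$; the case $\zeta=1$ is clear. By symmetry, let $p$ be the prime given by Lemma \ref{lem:first}. Write the nonempty classes of $\JJ$ modulo $p$ as $c+p\JJ_c$. Each $\JJ_c\subseteq\Z_{N/p}$ is separated by the pivots $\{\gamma-1:\gamma\in P_p,\ \gamma\ge2\}$ and $P_q$. Counting shows that each has the largest size allowed, so it is conforming. Also $\JJ(\zeta)=\sum_c\zeta^c\JJ_c(\zeta^p)$, and every $\JJ_c(\zeta^p)$ is nonzero by induction.

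This finishes the proof if there is only one class. It also does so if $\alpha\ge2$, since $1,\zeta,\dots,\zeta^{p-1}$ are then linearly independent over $\QQ(\zeta^p)$.

There remains the case $1\in P_p$, $\alpha=0$, $\beta\ge1$. For distinct $j,j'\in\JJ$,
\[
\sum_{t\in\II_P}\omega_N^{(j-j')t}=\prod_{\ell}\prod_{\gamma\in P_\ell}\sum_{e=0}^{\ell-1}\omega_{\ell^\gamma}^{(j-j')e}=0,
\]
because the factor at a separating pivot vanishes. So $(\JJ,\II_P)$ is a spectral pair. Its columns $0$ and $N/q^\gamma$ show that $\Phi_{q^\gamma}$ divides $\JJ(X)$ for each $\gamma\in P_q$. If $\Phi_{q^\beta}$ did too, setting $X=1$ would give $q^{|P_q|+1}\mid k$, which is false.
\end{IEEEproof}

Now let $(\JJ,\II)$ be a spectral pair. A \emph{$\JJ$-type} is a pair $(\lambda_p(j-j'),\lambda_q(j-j'))$ with $j\ne j'$ in $\JJ$. An \emph{$\II$-type} is a pair $(\alpha,\beta)$ such that $t-t'$ has additive order $p^\alpha q^\beta$ for some $t\ne t'$ in $\II$.

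Every $\JJ$-type has a pivot entry, by definition. Every $\II$-type has one too, by Lemma \ref{lem:zeros} and the orthogonality of columns. An element of order $p^\alpha q^\beta$ with $\alpha\ge1$ has level $a+1-\alpha$ at $p$. Thus $\II$ is conforming, with pivots $a+1-P_p$ and $b+1-P_q$. The key point is that the two kinds of types cannot cross.

\begin{lemma}\label{lem:cross}
There is no $\JJ$-type $(\alpha,\beta)$ and $\II$-type $(\alpha',\beta')$ with
\[
\alpha,\alpha'\in P_p,\quad \beta,\beta'\notin P_q,\quad \alpha'\le\alpha,\quad \beta\le\beta' .
\]
The same holds with the roles of $p$ and $q$ exchanged.
\end{lemma}
\begin{IEEEproof}
Take a counterexample with $\alpha$ as large as possible. Note that $1\le\beta\le\beta'\le b$.

We first arrange that $\alpha'=\alpha$. Suppose that $\alpha'<\alpha$, and let $t,t'\in\II$ have type $(\alpha',\beta')$. Work with the boxes for the pivots of $\II$. Since $q$ does not separate $t$ and $t'$, there is an assignment $z$ that agrees with both on their $q$-variables. Let it also agree with $t$ on its $p$-variables, except that it differs at the one in position $a+1-\alpha$. Let $t''\in\II$ be the element with $z\in[t'']$.

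The boxes $[t'']$ and $[t]$ are disjoint, and they can disagree only at that one variable. So $t''-t$ has level $a+1-\alpha$ at $p$. So does $t''-t'$, since $\alpha'<\alpha$. The prime $q$ separates $t''$ from neither $t$ nor $t'$. One of the two differences has order divisible by $q^{\beta'}$, because $t-t'$ does. This gives an $\II$-type $(\alpha,\beta'')$ with $\beta''\notin P_q$ and $\beta''\ge\beta'$. We use it in place of $(\alpha',\beta')$.

The maximality of $\alpha$ now implies:
\begin{quote}
$(*)$ If $j_1,j_2\in\JJ$ agree modulo $p^\alpha$, then $\lambda_q(j_1-j_2)\notin\{1,\dots,\beta'\}\setminus P_q$.
\end{quote}
Indeed, a pair violating $(*)$ would be separated by $p$ at a pivot larger than $\alpha$.

Let $j,j'\in\JJ$ have type $(\alpha,\beta)$. Let $m_c(y)$ count the elements of $\JJ$ congruent to $c$ modulo $p^\alpha$ and to $y$ modulo $q^{\beta'}$. The $\II$-type $(\alpha,\beta')$ gives roots of unity $\xi,\eta$ of orders $p^\alpha,q^{\beta'}$ with
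\[
\sum_c\xi^c\sum_ym_c(y)\eta^y=0 .
\]
The polynomial $\Phi_{p^\alpha}$ is irreducible over $\QQ(\eta)$, and its multiples of degree less than $p^\alpha$ have coefficients of period $p^{\alpha-1}$. So the inner sum depends only on $c\bmod p^{\alpha-1}$. In particular, $\sum_y(m_j(y)-m_{j'}(y))\eta^y=0$. By the same reasoning over $\QQ$, the function $m_j-m_{j'}$ is constant on the $q$ residues $y\equiv j'\pmod{q^{\beta'-1}}$.

By $(*)$, $m_{j'}$ vanishes on these residues except at $y=j'$. The constant is therefore nonnegative, and $m_j(j')\ge m_{j'}(j')>0$. So some $j''\in\JJ$ agrees with $j$ modulo $p^\alpha$ and with $j'$ modulo $q^{\beta'}$. Then $\lambda_q(j-j'')=\beta$, contradicting $(*)$.
\end{IEEEproof}

We now look for $M=p^xq^y$ with $0\le x\le a$ and $0\le y\le b$. Call the entries of a type $(\alpha,\beta)$ \emph{inside} if $\alpha\le x$ or $\beta\le y$, respectively. The following two definitions concern only types with exactly one pivot entry.
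\begin{itemize}
\item $(x,y)$ is \emph{$\JJ$-good} if, in each such $\JJ$-type, the pivot entry is inside whenever the other entry is.
\item $(x,y)$ is \emph{$\II$-good} if, in each such $\II$-type, the other entry is inside whenever the pivot entry is.
\end{itemize}

Put $k_1=p^{|P_p\cap[1,x]|}q^{|P_q\cap[1,y]|}$. At a $\JJ$-good point, elements of $\JJ$ that differ modulo $M$ have a pivot entry inside, so they differ in one of the corresponding digits. Hence $|\JJ\bmod M|\le k_1$. Elements of $\II$ differ modulo $N/M$ exactly when some entry of their type is not inside. At an $\II$-good point, some pivot entry is then not inside, and hence $|\II\bmod(N/M)|\le k/k_1$. So a point that is good for both sets gives a splitting divisor.

Consider the diagonal $x+y=n$. On it, the implication $\beta\le y\Rightarrow\alpha\le x$ reads
\begin{equation}\label{eq:lower}
x\ge\min(\alpha,\,n-\beta+1),
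\end{equation}
and the converse implication reads
\begin{equation}\label{eq:upper}
x\le\max(\alpha-1,\,n-\beta).
\end{equation}
Being $\JJ$-good imposes \eqref{eq:lower} for types whose only pivot entry is $\alpha$, and \eqref{eq:upper} for those whose only pivot entry is $\beta$. For $\II$ it is the other way round. Together with $\max(0,n-b)\le x\le\min(a,n)$, these conditions define two integer intervals
\[
l_\JJ(n)\le x\le u_\JJ(n),\qquad l_\II(n)\le x\le u_\II(n),
\]
which may be empty. Each of the four endpoints increases by $0$ or $1$ when $n$ increases by $1$.

Every bound \eqref{eq:lower} that occurs is at most $\min(a,n)$, and every bound \eqref{eq:upper} that occurs is at least $\max(0,n-b)$. If a $\JJ$-type $(\alpha,\beta)$ gives a lower bound and an $\II$-type $(\alpha',\beta')$ gives an upper bound, then $\alpha<\alpha'$ or $\beta>\beta'$ by Lemma \ref{lem:cross}. In either case the lower bound is at most the upper bound. Using the exchanged form of the lemma in the same way, we obtain
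\begin{equation}\label{eq:interlace}
l_\JJ(n)\le u_\II(n),\qquad l_\II(n)\le u_\JJ(n).
\end{equation}
It is therefore enough to find $n\in[1,a+b-1]$ for which both intervals are nonempty, since they then meet.

By Lemma \ref{lem:first}, $(1,0)$ or $(0,1)$ is $\JJ$-good. By the same lemma applied to $\II$, $(a-1,b)$ or $(a,b-1)$ is $\II$-good. Suppose that no $n$ works. The $\JJ$-interval is then nonempty at $1$ and empty at $a+b-1$. So for some $n$ in this range it is nonempty at $n$ and empty at $n+1$, and the $\II$-interval is empty at $n$. By \eqref{eq:interlace},
\begin{align*}
l_\JJ(n+1)&\le u_\II(n+1)\le u_\II(n)+1\\
&\le l_\II(n)\le u_\JJ(n)\le u_\JJ(n+1),
\end{align*}
a contradiction. This proves part 1.

Part 2 follows by induction on $a+b$. If $a+b\le1$, then $k=1$ or the matrix is a single butterfly. Otherwise part 1 and Lemma \ref{lem:split} give a network of weight $k_2\,k_1\log k_1+k_1\,k_2\log k_2=k\log k$.\hfill$\blacksquare$

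\subsection{Proof of Theorem \ref{thm:three}}
Regard a vector on $\II_P$ as an array indexed by the digits $e_{p,\alpha}$ in \eqref{eq:samples}. For a box $B$ we define a linear map $A_B$ as follows. For each prime $p$, if the $p$-node of $B$ is $v$ and has depth $s$, sum out the indices $e=e_{p,\alpha}$ of the first $s$ pivots against the weights $p^{-1/2}\omega_{p^\alpha}^{ve}$. The map $A_B$ has $k|B|$ orthonormal rows.

If $B$ and $B'$ are disjoint, their weights at some index are orthogonal, so $A_BA_{B'}^*=0$. Stacking the $A_B$ over a partition $T$ of $\Omega$ therefore gives a unitary matrix $A_T$. We call $A_TY$ the \emph{$T$-coordinates} of a vector $Y$. The trivial partition gives the identity, and $\{[j]:j\in\JJ\}$ gives $k^{-1/2}\F_N(\JJ,\II_P)$.

If $x=(p,\alpha,u)$ hangs from $B$, we can \emph{cut} $B$ along $x$ into $p$ boxes. Since
\begin{equation}\label{eq:twiddle}
\omega_{p^\alpha}^{(u+cp^{\alpha-1})e}=\omega_{p^\alpha}^{ue}\,\omega_p^{ce},
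\end{equation}
the resulting change of coordinates is a network of $k|B|/p$ butterflies. Its weight is $k|B|\log p$.

We say that $T$ \emph{resolves} a function $g$ on $\Omega$ if $g$ is constant on each box of $T$. For complex valued $g$, define
\[
\Theta(g)=\sum_{B\in T}g(B)A_B^*A_B .
\]
This operator is diagonal in $T$-coordinates, and it does not depend on the resolving partition. Indeed, for another one $T'$, the product $A_B^*A_BA_{B'}^*A_{B'}$ vanishes unless $B\in T$ meets $B'\in T'$, and then $g(B)=g(B')$. Summing these products with either coefficient gives the two operators.

\begin{lemma}\label{lem:tree}
Suppose that at most two primes have pivots. If a box $B$ is partitioned into two or more boxes, then some variable hanging from $B$ is fixed by all of them. Consequently, every partition of $B$ is reached by successive cuts.
\end{lemma}
\begin{IEEEproof}
To each part attach the set of variables that hang from $B$ and are fixed by the part. It contains at most one variable for each prime. Any two parts fix some variable below $B$ differently, so their sets share the first variable on the path from $B$ to it. Pairwise intersecting vertices and edges of a bipartite graph have a common vertex.
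\end{IEEEproof}

We induct on the number of primes with pivots. If there are at most two, Lemma \ref{lem:tree} gives a network of weight $k\log k$. Otherwise choose a prime $p$ with pivots $\alpha_1<\dots<\alpha_r$. If four or more primes have pivots, choose $p$ plain or in $R$. Put $k'=k/p^r$. From now on $\Omega$, boxes and $\Theta$ refer to the other primes only.

\emph{Removing the prime $p$.} For a string $b\in\{0,\dots,p-1\}^r$, let $\JJ_b$ consist of the $k'$ elements of $\JJ$ whose pivot digits at $p$ are $b$. They are separated by the other primes, so their boxes form a partition $Q_b$ of $\Omega$. Let $g_b(z)$ be the element of $\JJ_b$ whose box contains $z$. For a string $\sigma$ of length $s<r$, put
\[
g_\sigma(z)=g_b(z)\bmod p^{\alpha_{s+1}-1},
\]
where $b$ is any extension of $\sigma$ of length $r$.

The choice of $b$ does not matter. If two choices give different elements $g_b(z)$ and $g_{b'}(z)$, both boxes contain $z$, so the elements are separated by $p$. Their first $s$ pivot digits agree, so the separating pivot is at least $\alpha_{s+1}$. It follows that $Q_b$ resolves $g_\sigma$ for every extension $b$. Also, $g_\sigma$ is a function of $g_\tau$ whenever $\tau$ extends $\sigma$.

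View the input as $p^r$ vectors $Y_\emptyset(e_1,\dots,e_r)$ of length $k'$. For $|\sigma|=s<r$, let $\Theta_\sigma=\Theta\big(\omega_{p^{\alpha_{s+1}}}^{g_\sigma}\big)$, and for each digit $c$ define
\begin{equation}\label{eq:stage}
Y_{\sigma c}(\,\cdot\,)=p^{-1/2}\sum_{e=0}^{p-1}\omega_p^{ce}\,\Theta_\sigma^{\,e}\,Y_\sigma(e,\,\cdot\,).
\end{equation}
Let $j\in\JJ_b$, and let $\sigma$ be a proper prefix of $b$. Evaluating $\Theta_\sigma$ with the partition $Q_b$ gives $A_{[j]}\Theta_\sigma=\omega_{p^{\alpha_{s+1}}}^{u}A_{[j]}$, where $u=j\bmod p^{\alpha_{s+1}-1}$. By \eqref{eq:twiddle}, $A_{[j]}Y_b$ is therefore the desired output at $j$.

To implement \eqref{eq:stage}, choose for each $\sigma$ a partition $T_\sigma$ resolving $g_\sigma$, and hold the vectors $Y_\sigma$ in $T_\sigma$-coordinates. For $|b|=r$ we must have $T_b=Q_b$, so the final coordinates are the outputs. Each $\Theta_\sigma$ is now diagonal, and all the steps \eqref{eq:stage} together have weight $kr\log p$.

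It remains to convert the $p^{r-|\sigma|}$ vectors $Y_\sigma$ from the coordinates of the preceding prefix to $T_\sigma$-coordinates. For the empty string, the preceding partition is the trivial one. The number of these vectors equals the number of full extensions of $\sigma$. Let $W_b$ be the weight of converting one vector through all $r+1$ prefixes of $b$. The total weight is then
\begin{equation}\label{eq:total}
kr\log p+\sum_bW_b .
\end{equation}

Suppose that four or more primes have pivots, and let $W'$ be the inductive bound for the matrices $A_{Q_b}$. If $p$ is plain, then $g_\sigma$ is constant for $|\sigma|<r$. We take those $T_\sigma$ trivial and get $W_b\le W'$. If $p\in R$, we take $T_\sigma=Q_{\sigma0\cdots0}$ and convert by way of the trivial partition, which gives $W_b\le(2r+1)W'$. In both cases \eqref{eq:total} is within the claimed bound.

If exactly three primes have pivots, we use the next lemma.

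\begin{lemma}\label{lem:track}
If two primes with pivots remain after removing $p$, the partitions $T_\sigma$ and the conversions can be chosen so that the average of $W_b$ over $b$ is at most $3k'\log k'$.
\end{lemma}

With this choice \eqref{eq:total} is at most $kr\log p+3k\log k'\le3k\log k$, which completes the proof.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:track}}
The partition $T_\sigma$ has to serve every extension of $\sigma$. We build it so that, for each extension, the unnecessary cuts are paid for by necessary ones.

\emph{1) Measuring conversions.} For a partition $T$, let $\inc{T}$ be the set of pairs $(z,x)$ such that the box of $T$ containing $z$ fixes the variable $x$. Put $w(x)=\log\ell$ for an $\ell$-variable $x$, and let $\mu$ be the product of the measure on $\Omega$ with these weights. Then $\mu\inc{T}\le\log k'$. Cutting $B$ along $x$ adds $B\times\{x\}$ to $\inc{T}$, and has weight $k'\mu(B\times\{x\})$.

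Call a set of pairs \emph{coherent} if it never contains both $(z,x)$ and $(z,x')$ for rivals $x,x'$. Suppose that $\inc{T}\cup\inc{T'}$ is coherent. Nonempty intersections of boxes of $T$ and $T'$ are then boxes, and they form a common refinement with pair set $\inc{T}\cup\inc{T'}$. Lemma \ref{lem:tree} gives two facts.
\begin{itemize}
\item (F1) We can pass from $T$ to $T'$ with weight $k'\mu(\inc{T}\triangle\inc{T'})$, by cutting down to the refinement and then undoing cuts.
\item (F2) Suppose that $T'$ resolves $g$ and that $g$ is not constant on $B\in T$. Then $g|_B$ depends only on variables below $B$, and $B\times\{x\}\subseteq\inc{T'}$ for some $x$ hanging from $B$. We say that $T'$ \emph{proposes} such an $x$ at $B$.
\end{itemize}

\emph{2) Lean partitions.} Say that $g$ \emph{needs} $x$ on $B$ if $x$ hangs from $B$ and $g|_B$ depends on some variable in the subtree rooted at $x$. A partition is \emph{$g$-lean} if it resolves $g$ and arises from the trivial partition by cuts that are each needed by $g$ on the box being cut.

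\emph{Claim 1.} If $L$ and $L'$ are $g$-lean, then $\inc{L}\cup\inc{L'}$ is coherent.

Suppose that coherence fails at $z$. Among the cuts of $L$ leading to $z$, take the first, say of $B$ along $x$, such that $L'$ fixes a rival $x'$ of $x$ at $z$. Let $B'\ni z$ be the box that $L'$ cuts along $x'$. The boxes $B$ and $B'$ have the same node at the prime of $x$. Their other nodes are nested, since otherwise an earlier cut would have a rival. By symmetry between the two boxes, assume $B'\subseteq B$. No box of $L$ in $B$ fixes a variable in the subtree of $x'$. So $g|_B$ does not depend on that subtree, although $g$ needs $x'$ on $B'$. This is a contradiction.

\emph{Claim 2.} For each $b$ and each prefix $\sigma$ of $b$ there is a $g_\sigma$-lean partition $L_\sigma^b$, and these can be chosen so that $\inc{L_\sigma^b}$ increases with $\sigma$.

Start from the partition for the preceding prefix, or from the trivial one. Its cuts are still needed by $g=g_\sigma$. We keep every box a union of boxes of $Q_b$. It suffices to find, in any such box $B$ on which $g$ is not constant, a needed variable fixed by all boxes of $Q_b$ in $B$.

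Lemma \ref{lem:tree} gives a variable $x$ fixed by all of them. If $x$ is not needed, then $g|_B$ depends only on variables of the other prime. Assign all variables of the prime of $x$, in any way that agrees with $B$. The boxes of $Q_b$ in $B$ that agree with this assignment partition the other node of $B$ into two or more nodes. These are disjoint, so they all pass through one variable $y$ hanging from $B$. Thus $g|_B$ depends only on the subtree of $y$. So $y$ is the only needed variable, and it is the same for every assignment. Every box of $Q_b$ in $B$ arises from some assignment, and hence fixes $y$. This proves Claim 2.

\emph{3) Regular sets.} Call a set $E$ of pairs \emph{$g$-regular} if the following holds: whenever $g$ is constant on a box $C$ and $x$ hangs from $C$, the set $C\times\{x\}$ is contained in $E$ or disjoint from it. Unions and intersections preserve regularity. A $g_\sigma$-regular set is $g_\tau$-regular for every extension $\tau$.

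\emph{Claim 3.} Suppose that $x$ hangs from $B$, and that $g|_B$ is not constant and depends only on variables below $B$. Then $B\times\{x\}$ is $g$-regular. In particular, $\inc{L}$ is $g$-regular if $L$ is $g$-lean.

Let $x$ also hang from a box $C$ that meets $B$ but is not contained in it. The two boxes share their node at the prime of $x$, so $C$ fixes no variable below $B$. Hence $g$ takes the same values on $B\cap C$ as on $B$, and is not constant on $C$. This proves Claim 3.

\emph{4) The construction.} Let $\Gamma_\sigma$ be the union of $\inc{L_\sigma^b}$ over the full extensions $b$ of $\sigma$. It is coherent by Claim 1. We maintain three properties: $T_\sigma$ resolves $g_\sigma$, $\inc{T_\sigma}\subseteq\Gamma_\sigma$, and $\inc{T_\sigma}$ is $g_\sigma$-regular. To start, give the empty string a formal predecessor with a constant function and trivial partitions. We pass from $\sigma$ to a next prefix $\tau$ in two phases.

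\emph{Retreat.} With $b$ ranging over the full extensions of $\tau$, put
\[
E=\Big(\inc{T_\sigma}\cap\bigcup_b\inc{L_\sigma^b}\Big)\cup\bigcap_b\inc{L_\sigma^b}.
\]
This set is $g_\sigma$-regular and lies in $\Gamma_\sigma\cap\Gamma_\tau$. We show that $E=\inc{T}$ for a partition $T$. Starting from the trivial partition, cut a box $B$ along a variable $x$ hanging from it whenever $B\times\{x\}\subseteq E$. Let $T$ be the partition at which this stops, and let $B\in T$.

First, $g_\sigma$ is constant on $B$. Otherwise (F2) lets us choose a proposal at $B$ from $T_\sigma$ and from each $L_\sigma^b$. By coherence, at most one variable of each prime is proposed. So either $T_\sigma$ agrees with some $L_\sigma^b$, or all the $L_\sigma^b$ agree with each other. In both cases another cut is possible.

Now suppose that $(z,y)\in E\setminus\inc{T}$ with $z\in B$. Let $x$ be the first variable on the path to $y$ that $B$ does not fix. Each pair set in the definition of $E$ is closed under moving up such a path, so $(z,x)\in E$. By coherence, $x$ is not a rival of a variable fixed by $B$, so it hangs from $B$. Regularity gives $B\times\{x\}\subseteq E$, and again another cut is possible. Hence $\inc{T}=E$. We convert from $T_\sigma$ to $T$ by (F1).

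\emph{Advance.} While $g_\tau$ is not constant on some box $B$ of the current partition, choose a proposal at $B$ from each $L_\tau^b$. This is possible by (F2), since the current pair set lies in $\Gamma_\tau$. At most two variables are proposed. If there is one, cut along it. If there are two, $x$ and $y$, cut along $x$ with probability $w(y)/(w(x)+w(y))$, and otherwise along $y$.

Each cut keeps the pair set inside $\Gamma_\tau$. By (F2) and Claim 3, it also keeps it $g_\tau$-regular. The process stops after finitely many cuts, and we call the result $T_\tau$. It has the three required properties.

\emph{5) The cost.} Fix $b$ and follow its prefixes. For the current partition $T$ and the current lean partition $L$ of $b$, put
\[
\Psi=3\mu(\inc{L}\setminus\inc{T})+\mu(\inc{T}\setminus\inc{L}).
\]
We use $L=L_\sigma^b$ during the retreat and $L=L_\tau^b$ during the advance. Initially $\Psi=0$, and always $\Psi\ge0$. The changes of $L$ raise $\Psi$ by at most $3\log k'$ in total, because $\inc{L}$ only grows. We measure weights in units of $k'$.

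In a retreat, every pair added belongs to $\inc{L}$, and no pair removed does. So $\Psi$ falls by at least the weight of the conversion. The same is true for a cut with a single proposal.

For a cut with two proposals $x,y$, let
\[
h=|B|\,\frac{w(x)w(y)}{w(x)+w(y)} .
\]
Each of the two outcomes adds expected measure $h$, so the expected weight is $2h$. One of the two variables is proposed by $L$, and that outcome contributes $3h$ to the expected fall of $\Psi$. The other contributes at least $-h$. The expected fall is thus at least $2h$.

Summing over all steps gives $\mathbb{E}\,W_b\le3k'\log k'$ for every $b$. Some outcome of the random choices therefore makes the average of $W_b$ at most $3k'\log k'$. We fix that outcome, and obtain a deterministic network that depends only on $\JJ$.\hfill$\blacksquare$

\end{document}
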